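# A Linear Domain Discriminator Suffices: Sharp Adaptation Bounds for Similarity-Based Classifiers with a Source Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary domain adaptation without target labels, for linear classifiers built on similarities to a fixed set of landmarks. Morvant, Habrard and Ayache bound the target error of such classifiers through the $\mathcal H\Delta\mathcal H$-divergence. We prove a bound through the $\mathcal H$-divergence $d_{\mathcal H}$ of a single affine domain discriminator, which can be arbitrarily smaller. Source errors are measured by the truncated hinge loss. If the learned classifier and a reference classifier have 1-norms at most $B,B'\ge1$, the divergence term is $\big(\frac2{\pi^2}\ln B\ln B'+O(\ln(eBB'))\big)d_{\mathcal H}$, and the constant $2/\pi^2$ is optimal. We then add a logarithmic term to the learning problem, which halves the leading constant at the cost of lower-order terms. For problems separable with unit margin by a common classifier of norm at most $B$, and with $d_{\mathcal H}\le\Delta\le1$, this gives the minimax target error $(1+o(1))\min\{\frac12,\Delta\ln^2B/\pi^2\}$. Here $B\to\infty$, the source sample is large enough, and either $1/\Delta$ or the number of landmarks is $B^{o(1)}$.

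## I. INTRODUCTION

A classifier is often trained on one distribution, the source domain, and used on another, the target domain. When the target sample is unlabeled, guarantees for this domain adaptation (DA) problem rest on a comparison of the two marginal distributions. The standard comparison is the $\mathcal H\Delta\mathcal H$-divergence of Ben-David et al. [2]. Morvant, Habrard and Ayache [1] use it in their main bound for sparse classifiers learned with the good similarity functions of Balcan et al. [3].

What is measured in practice is usually different. One trains a single linear classifier to tell the domains apart, as in the experiments of [1]. This probes the smaller divergence $d_{\mathcal H}$. An early bound [4] was stated with $d_{\mathcal H}$, and it motivates adversarial adaptation [5], but the general argument in [2] needs disagreements between pairs of classifiers. Later theory treats other losses [6], makes the discrepancy depend on a source classifier or on margins [7], [8], or restricts it to classifiers of small source error [9]. For good similarities, Dhouib and Redko [10] use the $L^1$ and $\chi^2$ distances. These results do not bound the target error in terms of $d_{\mathcal H}$.

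Such a bound is a stability statement for the Cramér–Wold theorem, and Zaitsev [11] showed that stability of this kind fails without further assumptions. The closest positive result we know is the Wasserstein inequality of Bobkov and Götze [12], whose exponent is optimal [13]. Applied to the scores of two classifiers of norm at most $B$, it yields a divergence term of order $B\sqrt{d_{\mathcal H}}$.

In this article we obtain a term of order $(\ln B)^2d_{\mathcal H}$ and determine two exact constants. The constant for a bound valid for every classifier is $2/\pi^2$, and the linear program of [1] can attain it when weakly regularized. The constant for the best possible learner, in the separable regime described in the abstract, is $1/\pi^2$.

Three classical ideas enter the proofs: Passare's computation of the area of the amoeba of a line [14], the representation of smooth functions by half-spaces [15], and the optimality condition for log-optimal portfolios [16].

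Sections II and III recall the DA setting and the bound of [1]. Section IV gives the new bound, and Section V the modified learning problem. Section VI establishes optimality on synthetic problems. The longer proofs are in the Appendix.

## II. DOMAIN ADAPTATION

Let $X$ be the input space and $Y=\{-1,+1\}$. The source and target domains are distributions $P_S,P_T$ on $X\times Y$, with marginals $D_S,D_T$ on $X$. The learner receives a sample $LS=\{(x_i,y_i)\}_{i=1}^{d_l}$ drawn i.i.d. from $P_S$, and an unlabeled sample $TS$ drawn independently from $D_T$. We write $\hat{\mathbb E}$ for the average over $LS$, and $\mathrm{err}_S,\mathrm{err}_T$ for misclassification probabilities. All functions are assumed measurable. The letter $C$ denotes an absolute constant that may change between occurrences.

For a class $\mathcal H$ of classifiers, let
$$d_{\mathcal H}=2\sup_{h\in\mathcal H}|D_S(h=1)-D_T(h=1)|,$$
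$$d_{\mathcal H\Delta\mathcal H}=2\sup_{h,h'\in\mathcal H}|D_S(h\ne h')-D_T(h\ne h')|.$$
If $\mathcal H$ contains a constant classifier, then $d_{\mathcal H}\le d_{\mathcal H\Delta\mathcal H}$.

**Theorem 1 ([2]).** *Let $\nu=\inf_{h'\in\mathcal H}(\mathrm{err}_S(h')+\mathrm{err}_T(h'))$. Every $h\in\mathcal H$ satisfies*
$$\mathrm{err}_T(h)\le\mathrm{err}_S(h)+\tfrac12d_{\mathcal H\Delta\mathcal H}+\nu.$$

## III. LEARNING WITH SIMILARITY FUNCTIONS

Fix a similarity $K:X\times X\to[-1,1]$ and landmarks $R=\{x'_j\}_{j=1}^{d_u}$, both independent of $LS$. Put
$$\phi(x)=(K(x,x'_j))_{j=1}^{d_u},\qquad g_\alpha=\langle\alpha,\phi\rangle,\qquad h_\alpha=\operatorname{sign}g_\alpha,$$
with $\operatorname{sign}0=-1$. Then $|g_\alpha|\le\|\alpha\|_1$. We require no symmetry, positivity or continuity of $K$. The goodness conditions of [3] serve to ensure that some $\alpha$ of moderate norm has small source loss. Our statements refer directly to such a vector.

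From now on, $\mathcal H$ is the class of affine classifiers $\operatorname{sign}(\langle w,\phi\rangle-c)$, with $w\in\mathbb R^{d_u}$ and $c\in\mathbb R$.

Given a set $C_{ST}$ of source–target pairs, the method of [1] minimizes
$$F(\alpha)=\hat{\mathbb E}[1-yg_\alpha(x)]_++\lambda\|\alpha\|_1+\beta\sum_{(x_s,x_t)\in C_{ST}}\sum_j|\alpha_j|\,|\phi_j(x_s)-\phi_j(x_t)|.\tag{1}$$
Let $B_R=\min_j\max_{(x_s,x_t)\in C_{ST}}|\phi_j(x_s)-\phi_j(x_t)|$. Since $F(0)=1$, a minimizer has norm at most $1/(\beta B_R+\lambda)$. The following is the result we improve.

**Theorem 2 ([1, Theorem 4]).** *Let $X$ be a compact metric space and let $K$ be continuous in its first argument. Let $M_\eta$ be the $\eta$-covering number of $X$, and $N_\eta$ the largest value of $\|\phi(x)-\phi(\tilde x)\|_\infty$ over source points at distance at most $\eta$. With probability at least $1-\delta$, the learned classifier satisfies*
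$$\mathrm{err}_T(h)\le\widehat{\mathrm{err}}_S(h)+\frac{N_\eta}{\beta B_R+\lambda}+\sqrt{\frac{4M_\eta\ln2+2\ln(1/\delta)}{d_l}}+\tfrac12d_{\mathcal H\Delta\mathcal H}+\nu.$$

The robustness argument behind this statement concerns the hinge loss. We use the smaller truncated loss $\ell(z)=\min\{1,[1-z]_+\}$, and write
$$L_S(\alpha)=\mathbb E_{P_S}\ell(yg_\alpha(x)),\qquad\hat L_S(\alpha)=\hat{\mathbb E}\,\ell(yg_\alpha(x)).$$
The joint error of a reference vector $\alpha'$ is
$$\nu(\alpha')=L_S(\alpha')+\mathrm{err}_T(h_{\alpha'}).$$
It is at least $\nu$, because it also charges for small margins on the source. It involves no margin on the target.

For sampling errors we use a standard fact. It combines the Rademacher bound [17, Theorem 3.3] with the contraction and 1-norm estimates [18, Lemmas 26.9 and 26.11].

**Lemma 1.** *Let $\tilde\ell(z;x,y)\in[0,b]$ be a fixed function that is $b$-Lipschitz in $z$. With probability at least $1-\delta$, every $\alpha$ with $\|\alpha\|_1\le B$ satisfies*
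$$(\mathbb E_{P_S}-\hat{\mathbb E})\,\tilde\ell(yg_\alpha(x);x,y)\le b\,r(B,\delta),$$
*where*
$$r(B,\delta)=2B\sqrt{\frac{2\ln(2d_u)}{d_l}}+\sqrt{\frac{\ln(1/\delta)}{2d_l}}.$$

## IV. DOMAIN ADAPTATION WITH A LINEAR DISCRIMINATOR

### A. A Planar Inequality

Two classifiers agree whenever their scores $u,v$ satisfy $uv>0$. We therefore ask how much mass can leave this region while the probability of every half-plane changes little. The answer is governed by an area in logarithmic coordinates.

**Proposition 1.** *Let $P,Q$ be probability measures on $\mathbb R^2$ that differ by at most $\Delta/2$ on every open half-plane. Let $\Omega\subset\mathbb R^2$ be a nonempty compact convex set of area $|\Omega|$ and diameter $\rho$. Then*
$$Q(uv>0)\ \ge\ P\big(uv>0,\ (\ln|u|,\ln|v|)\in\Omega\big)-\Big(\frac2{\pi^2}|\Omega|+C(1+\rho)\Big)\Delta.$$

*Proof:* See Appendix A.

The main observation is that the function $\mathbf 1_{|u+v|>1}-\mathbf 1_{|u-v|>1}$ is a combination of four half-planes. Up to boundaries, it equals $\operatorname{sign}(uv)$ when $|u|,|v|,1$ are the sides of a triangle, and vanishes otherwise. These triangles fill an area $\pi^2/2$ in logarithmic coordinates, and we cover $\Omega$ fractionally by translates of this set.

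Apply Proposition 1 to the source and target laws of $(g_\alpha,g_{\alpha'})$. Half-planes pull back to classifiers of $\mathcal H$, so we may take $\Delta=d_{\mathcal H}$. Write
$$z=yg_\alpha(x),\qquad z'=yg_{\alpha'}(x),\qquad e^\Omega=\{(e^s,e^t):(s,t)\in\Omega\}.$$
We have $\mathrm{err}_T(h_\alpha)\le\mathrm{err}_T(h_{\alpha'})+D_T(g_\alpha g_{\alpha'}\le0)$. Moreover, $(z,z')\in e^\Omega$ implies the event measured by $P$ in the proposition. Hence
$$\mathrm{err}_T(h_\alpha)\le\mathrm{err}_T(h_{\alpha'})+P_S\big((z,z')\notin e^\Omega\big)+\Big(\frac2{\pi^2}|\Omega|+C(1+\rho)\Big)d_{\mathcal H}.\tag{2}$$

### B. Generalization Bound

**Theorem 3.** *There is an absolute constant $C$ such that the following holds with*
$$\kappa(B,B')=\frac2{\pi^2}\ln B\,\ln B'+C\ln(eBB').$$
*For all $B,B'\ge1$ and all $\alpha,\alpha'$ with $\|\alpha\|_1\le B$ and $\|\alpha'\|_1\le B'$,*
$$\mathrm{err}_T(h_\alpha)\le L_S(\alpha)+\kappa(B,B')\,d_{\mathcal H}+\nu(\alpha').\tag{3}$$
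*With probability at least $1-\delta$, simultaneously for all such $B,B',\alpha,\alpha'$,*
$$\begin{aligned}\mathrm{err}_T(h_\alpha)\le{}&\hat L_S(\alpha)+5B\sqrt{\frac{2\ln(2d_u)}{d_l}}+\sqrt{\frac{\ln(1/\delta)}{2d_l}}\\&+\min\Big\{\kappa(B,B')\,d_{\mathcal H}+\nu(\alpha'),\ \ \tfrac12d_{\mathcal H\Delta\mathcal H}+\nu\Big\}.\end{aligned}\tag{4}$$
*For a minimizer of (1) with $\lambda>0$, one can take $B=\max\{1,1/(\beta B_R+\lambda)\}$, however the pairs were chosen.*

*Proof:* See Appendix B.

The second entry of the minimum is the adaptation term of Theorem 2, so our adaptation term is never larger. The first entry is the new one. Section VI-A gives problems on which it tends to $0$ while the second equals $1$. The removal of the covering number is a routine consequence of Lemma 1.

The proof uses only discriminators whose weight vector lies in the span of $\alpha$ and $\alpha'$. For sparse models, $d_{\mathcal H}$ may therefore be computed on the landmarks selected by these two vectors.

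## V. A LOGARITHMIC TERM: HALVING THE LEADING CONSTANT

Theorem 3 pays for a whole rectangle of logarithmic margins. If the margin of the learned classifier is rarely much smaller than that of the reference, only about half of the rectangle is occupied. The hinge loss does not ensure this, since it treats all margins above $1$ alike.

### A. Optimization Problem

Let $\omega(z)=1-z$ for $z\le1$, and $\omega(z)=-\ln z$ for $z\ge1$. This function is convex, with derivative $-1/\bar z$, where $\bar z=\max\{1,z\}$. For $B\ge1$, $\mu\in(0,1]$ and $\lambda,\beta\ge0$, consider the convex problem
$$\min_{\|\alpha\|_1\le B}\ F(\alpha)+\mu\,\hat{\mathbb E}\,\omega(yg_\alpha(x)).\tag{5}$$
Logarithms of margins also appear in the analytic center machine [19]. The second inequality below adapts the optimality condition for log-optimal portfolios [16].

**Lemma 2.** *If $\alpha$ solves (5) and $\|\alpha'\|_1\le B$, then*
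$$F(\alpha)\le(1+\mu)F(\alpha')+\mu\ln B,\qquad\hat{\mathbb E}\,\frac{\bar z'}{\bar z}\le\frac{1+2F(\alpha')}{\mu}.$$

*Proof:* The first inequality follows from optimality, because $\omega(z)\ge-\ln B$ and $\hat{\mathbb E}\,\omega(z')\le\hat{\mathbb E}[1-z']_+\le F(\alpha')$.

For the second, compare $\alpha$ with $(1-\tau)\alpha+\tau\alpha'$, use the convexity of $F$, divide by $\tau$ and let $\tau\downarrow0$. This gives
$$\mu\,\hat{\mathbb E}\,\frac{z'-z}{\bar z}\le F(\alpha')-F(\alpha)\le F(\alpha').$$
Since $\bar z'=z'+[1-z']_+$, $z\le\bar z$ and $\bar z\ge1$, we have
$$\frac{\bar z'}{\bar z}\le\frac{z'-z}{\bar z}+1+[1-z']_+.$$
The average of the right side is at most $F(\alpha')/\mu+1+F(\alpha')$, and $\mu\le1$. ∎

### B. Generalization Bound

**Theorem 4.** *Fix $B\ge1$, $\mu\in(0,1]$ and $\alpha'$ with $\|\alpha'\|_1\le B$, independently of $LS$. Let $\Lambda=\ln(eB/\mu^2)$. With probability at least $1-\delta$, every solution $\alpha$ of (5) satisfies*
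$$\mathrm{err}_T(h_\alpha)\le\hat L_S(\alpha)+2r(B,\delta)+\Big(\frac{\Lambda^2}{\pi^2}+C\Lambda\Big)d_{\mathcal H}+\nu(\alpha')+\mu\big(1+2F(\alpha')\big).$$

*Proof:* See Appendix C.

For example, take $\mu=1/\ln^2B$ and let $B\to\infty$. The coefficient of $d_{\mathcal H}$ is then $(1/\pi^2+o(1))\ln^2B$, asymptotically half of $\kappa(B,B)$. By Lemma 2, $F(\alpha)$ exceeds the minimum of $F$ on the ball by $o(1)$. The last term of the bound is also $o(1)$ whenever $F(\alpha')$ stays bounded.

## VI. SYNTHETIC PROBLEMS AND OPTIMALITY

### A. A Toy Problem

Let $X=[-1,1]^2$ and $K(x,x')=\langle x,x'\rangle/\max\{1,\|x'\|_1\}$. With landmarks $(1,0)$ and $(0,1)$, we have $\phi(x)=x=(x_1,x_2)$. Further landmarks only add linear functions of $x$, and leave $\mathcal H$ unchanged.

Given $\Lambda_1,\Lambda_2>0$, draw independently a uniform sign $\sigma$, a variable $\ln U$ uniform on $[-\Lambda_1,0]$, and a variable $\ln V$ uniform on $[-\Lambda_2,0]$. Let $D_\pm$ be the law of $\sigma(U,\pm V)$. The two coordinates always have the same sign under $D_+$, and opposite signs under $D_-$. The next lemma is a quantitative instance of the instability found in [11].

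**Lemma 3.** *If $D_T-D_S=\varepsilon(D_--D_+)$ with $\varepsilon\ge0$, then $d_{\mathcal H}\le\varepsilon\pi^2/(2\Lambda_1\Lambda_2)$.*

*Proof:* See Appendix D.

First take $D_S=D_+$, $D_T=D_-$ and $\Lambda_1=1$, with $y=\operatorname{sign}x_1$ on both domains. For $\alpha=\alpha'=(e,0)$, the right side of (3) is at most $C/\Lambda_2$, whereas $\frac12d_{\mathcal H\Delta\mathcal H}=1$.

The 0–1 discrepancies of [7]–[9] over $\mathcal H$ also equal $1$ here. Indeed, $\operatorname{sign}x_2$ is perfect on the source and disagrees with $h_\alpha$ on the whole target. Discrepancies restricted to scores of bounded norm, as allowed in [8], need not fail on this example, and we do not claim that (3) is numerically smaller than bounds using them. They require a different statistic from $d_{\mathcal H}$.

The same distributions show that the leading term of $\kappa$ cannot be reduced.

**Theorem 5.** *For all $B,B'>1$ and $\varepsilon\in(0,1]$, there are two domains and vectors $\alpha,\alpha'$ of norms $B,B'$ such that $L_S(\alpha)=\nu(\alpha')=0$ and*
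$$\mathrm{err}_T(h_\alpha)=\varepsilon\ge\frac2{\pi^2}\ln B\,\ln B'\ d_{\mathcal H}.$$

*Proof:* Take $\Lambda_1=\ln B$, $\Lambda_2=\ln B'$, $D_S=D_+$ and $D_T=(1-\varepsilon)D_++\varepsilon D_-$. Label both domains by $\operatorname{sign}x_2$. The vectors $\alpha=(B,0)$ and $\alpha'=(0,B')$ have source margin at least $1$. Their target errors are $\varepsilon$ and $0$. Lemma 3 gives the inequality. ∎

In particular, Theorem 1 is false for linear classifiers if its divergence term is replaced by any fixed multiple of $d_{\mathcal H}$. The threshold in the discriminator is also necessary, since $D_+$ and $D_-$ agree on every half-plane through the origin.

### B. The Minimax Target Error

Let $\mathcal P(B,\Delta)$ be the set of problems with $d_u\ge2$ landmarks such that $d_{\mathcal H}\le\Delta$ and some $\alpha'$ with $\|\alpha'\|_1\le B$ satisfies $yg_{\alpha'}(x)\ge1$ almost surely on both domains.

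Let $\mathcal E(B,\Delta)$ be the infimum, over all learners, of the worst expected target error on $\mathcal P(B,\Delta)$. Learners may be randomized and may output any classifier. They know $\phi,B,\Delta$, and receive $d_l$ labeled source points and any number of unlabeled target points.

**Theorem 6.** *Let $B>1$, $0<\Delta\le1$ and $\Lambda_*=\ln\big(eB\min\{\Delta^{-2},d_u+1\}\big)$. Then*
$$\min\Big\{\frac12,\frac{\Delta\ln^2B}{\pi^2}\Big\}\le\mathcal E(B,\Delta)\le\min\Big\{\frac12,\ \Big(\frac{\Lambda_*^2}{\pi^2}+C\Lambda_*\Big)\Delta+CB\sqrt{\frac{\ln(2d_u)}{d_l}}\Big\}.$$
*In particular, if $B\to\infty$, $\min\{1/\Delta,d_u\}=B^{o(1)}$ and $d_l\ge B^2\ln(2d_u)/\Delta^2$, then*
$$\mathcal E(B,\Delta)=(1+o(1))\min\Big\{\frac12,\frac{\Delta\ln^2B}{\pi^2}\Big\}.$$

*Proof:* See Appendix E.

For $\Delta=c/\ln^2B$ with $c$ fixed, and with this many source points, the minimax error tends to $\min\{\frac12,c/\pi^2\}$ for any number of landmarks. In this limit, an error below chance can be guaranteed exactly when $c<\pi^2/2$.

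Finally, the factor two between Theorems 3 and 4 is a real loss for the weakly regularized program (1).

**Proposition 2.** *Let $B>2$ and $\Delta>0$ satisfy $\varepsilon:=\frac2{\pi^2}\Delta\ln B\ln(B/2)\le\frac12$. There is a problem in $\mathcal P(B,\Delta)$, with two landmarks, on which the following holds with probability at least $1-e^{-d_l/8}$. For all pairs and parameters with $0\le2\beta|C_{ST}|<\lambda\le1/(4B)$, the minimizer of (1) is unique and has target error $\varepsilon$.*

*Proof:* See Appendix F.

## VII. CONCLUSION

For similarity-based classifiers with a source margin, the divergence of one affine discriminator controls the cost of changing domains. The price is a product of two logarithms of norms, with optimal constant $2/\pi^2$. A logarithmic term in the objective lowers the constant to $1/\pi^2$, which no learner can improve in the regime of Theorem 6.

Several questions remain. We have not computed the constant $C$, which matters for moderate norms. Problem (5) is convex but no longer linear, and we prove nothing about its sparsity. A trained discriminator that is not optimal may underestimate $d_{\mathcal H}$. Lastly, when both $d_u$ and $1/\Delta$ grow at least polynomially in $B$, our results determine the minimax constant only within a factor two.

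## APPENDIX

### A. Proof of Proposition 1

Write $\eta=P-Q$. For a function $f$ on $\mathbb R^2$, define
$$f^+(u,v)=f(\ln|u|,\ln|v|),\qquad f^-(u,v)=\operatorname{sign}(uv)f^+(u,v),$$
both set to $0$ when $uv=0$. Let
$$A=\{(s,t):|e^s-e^t|\le1<e^s+e^t\},\qquad T(u,v)=\mathbf 1_{|u+v|>1}-\mathbf 1_{|u-v|>1}.$$
Checking the signs of $u$ and $v$ shows that $T=(\mathbf 1_A)^-$ everywhere. Since $T$ is a signed sum of four indicators of open half-planes,
$$\Big|\int T(au,bv)\,d\eta\Big|\le2\Delta\qquad(a,b>0).\tag{6}$$

We need two lemmas. The area in the first is computed in [14]. The second is a half-space representation of the kind studied in [15].

**Lemma 4.** *The area of $A$ is $\pi^2/2$. If $Z$ is uniform on $A$, then $\Pr(\|Z\|_\infty\ge c)\le2e^{-c}$ for every real $c$.*

*Proof:* Up to endpoints, the section of $A$ at $s\ne0$ is given by $|1-e^s|<e^t<1+e^s$. Its length is
$$\ln\frac{1+e^{-|s|}}{1-e^{-|s|}}=2\sum_{j\ge1\text{ odd}}\frac{e^{-j|s|}}j.$$
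For $c\ge0$, the part of $A$ with $|s|\ge c$ therefore has area $4\sum_{j\text{ odd}}e^{-jc}/j^2\le e^{-c}\pi^2/2$, with equality at $c=0$. Symmetry in $s,t$ and a union bound give the tail estimate, which is trivial for $c<0$. ∎

**Lemma 5.** *If $G\in C^4(\mathbb R^2)$ is supported in $[-e,e]^2$, then for all $a,b>0$,*
$$\Big|\int G(au,bv)\,d\eta\Big|\le C\|G\|_{C^4}\,\Delta.$$

*Proof:* Rescaling the axes preserves half-planes, so assume $a=b=1$. Integration by parts gives
$$|\hat G|+|\nabla\hat G|\le C\|G\|_{C^4}(1+|\cdot|)^{-4}.$$
With $n_\theta=(\cos\theta,\sin\theta)$, Fourier inversion in polar coordinates reads
$$G(p)=\frac1{4\pi^2}\int_0^\pi G_\theta(\langle n_\theta,p\rangle)\,d\theta,\qquad G_\theta(c)=\int_{\mathbb R}|\tau|\,\hat G(\tau n_\theta)e^{i\tau c}\,d\tau.$$
We have $G_\theta'(c)=\int m(\tau)e^{i\tau c}d\tau$, where $m(\tau)=i\tau|\tau|\hat G(\tau n_\theta)$. The function $m$ is integrable and $C^1$, and $\|m\|_2+\|m'\|_2\le C\|G\|_{C^4}$. The Cauchy–Schwarz inequality and Plancherel's theorem give
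$$\|G_\theta'\|_1\le\sqrt\pi\Big(\int(1+c^2)|G_\theta'(c)|^2dc\Big)^{1/2}\le C\|G\|_{C^4}.$$
Since $G_\theta$ vanishes at $-\infty$,
$$G_\theta(\langle n_\theta,p\rangle)=\int G_\theta'(c)\,\mathbf 1_{\langle n_\theta,p\rangle>c}\,dc.$$
Integrating against $\eta$ and applying Fubini's theorem proves the lemma. ∎

*Step 1: a smooth cutoff.* Fix a smooth nonincreasing function $\psi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function $\chi(s)=\psi(s)-\psi(s+1)$ is nonnegative and supported in $[-1,1]$, and its integer translates sum to $1$. For $k\in\mathbb Z^2$, put $\chi_k(s,t)=\chi(s-k_1)\chi(t-k_2)$. Define
$$I=\{k\in\mathbb Z^2:\operatorname{dist}_\infty(k,\Omega)\le1\},\qquad f=\sum_{k\in I}\chi_k.$$
Then $0\le f\le1$, $f=1$ on $\Omega$, and $f=0$ at sup-distance at least $2$ from $\Omega$. The derivatives of $f$ of order at most four are bounded by an absolute constant.

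Let $\zeta(p)=\operatorname{dist}_\infty(p,\partial\Omega)$. The boundary of $\Omega$ is a curve of length at most $\pi\rho$, so it is covered by $C(1+\rho)$ unit squares. Thus at most $C(1+\rho)(1+j)^2$ lattice points satisfy $\zeta(k)\le j$. It follows that
$$\sum_{k\in\mathbb Z^2}e^{-\zeta(k)}\le C(1+\rho),\qquad\int f\le|\Omega|+C(1+\rho).\tag{7}$$

*Step 2: the function $f^+$.* Let $\Psi(u,v)=\psi(\ln|u|)\psi(\ln|v|)$, with $\psi(-\infty)=1$. This is a fixed smooth function supported in $[-e,e]^2$. Put $\Psi_k(u,v)=\Psi(e^{-k_1}u,e^{-k_2}v)$. Everywhere, including on the axes,
$$\chi_k^+=\Psi_k-\Psi_{k-(1,0)}-\Psi_{k-(0,1)}+\Psi_{k-(1,1)}.$$
Therefore $f^+=\sum_kc_k\Psi_k$, where
$$c_k=\mathbf 1_I(k)-\mathbf 1_I(k+(1,0))-\mathbf 1_I(k+(0,1))+\mathbf 1_I(k+(1,1)).$$
We have $|c_k|\le2$. If $\zeta(k)>2$, the four indicators are equal and $c_k=0$. Only $C(1+\rho)$ terms remain, so Lemma 5 gives
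$$\Big|\int f^+d\eta\Big|\le C(1+\rho)\Delta.\tag{8}$$

*Step 3: the main part of $f^-$.* Define
$$f_0(p)=\mathbb Ef(p-Z)=\frac2{\pi^2}\int f(q)\,\mathbf 1_A(p-q)\,dq.$$
Then
$$f_0^-(u,v)=\frac2{\pi^2}\int f(q)\,T(e^{-q_1}u,e^{-q_2}v)\,dq.$$
By (6), (7) and Fubini's theorem,
$$\Big|\int f_0^-d\eta\Big|\le\Big(\frac4{\pi^2}|\Omega|+C(1+\rho)\Big)\Delta.\tag{9}$$

*Step 4: the remainder.* Let $f_1=f-f_0$. When $\zeta(p)>2$, the function $f$ is constant on the open sup-norm ball of radius $\zeta(p)-2$ around $p$. For every $p$ and every partial derivative $\partial$ of order between $0$ and $4$, Lemma 4 therefore gives
$$|\partial f_1(p)|=\big|\mathbb E[\partial f(p)-\partial f(p-Z)]\big|\le C\Pr\big(\|Z\|_\infty\ge\zeta(p)-2\big)\le Ce^{-\zeta(p)}.$$
We can write $(\chi_kf_1)^-(u,v)=G^{(k)}(e^{-k_1}u,e^{-k_2}v)$, with $G^{(k)}=(\chi_0\,f_1(\cdot+k))^-$. This function is supported in $\{e^{-1}\le|u|,|v|\le e\}$. The derivatives of the logarithm are bounded there, so $\|G^{(k)}\|_{C^4}\le Ce^{-\zeta(k)}$.

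The series $\sum_k(\chi_kf_1)^-$ converges pointwise to $f_1^-$, and its partial sums are bounded by $1$. Dominated convergence, Lemma 5 and (7) give
$$\Big|\int f_1^-d\eta\Big|\le C(1+\rho)\Delta.\tag{10}$$

*Step 5: conclusion.* The function $\Phi=\frac12(f^++f_0^-+f_1^-)$ equals $f^+\mathbf 1_{uv>0}$. Hence
$$\mathbf 1_{uv>0,\ (\ln|u|,\ln|v|)\in\Omega}\le\Phi\le\mathbf 1_{uv>0}.$$
By (8)–(10), $\int\Phi\,d\eta\le\big(\frac2{\pi^2}|\Omega|+C(1+\rho)\big)\Delta$, which proves the proposition. ∎

### B. Proof of Theorem 3

Let $\gamma$ be uniform on $(0,1)$ and put $\xi=\ln(1/\gamma)$. Then $\mathbb E\xi=1$, $\mathbb E\xi^2=2$, and $\Pr_\gamma(z<\gamma)=\ell(z)$ for every real $z$.

Apply (2) to $\Omega=[-\xi,\ln B]\times[-\xi,\ln B']$. Since $z\le B$ and $z'\le B'$, the pair $(z,z')$ lies outside $e^\Omega$ only if $z<\gamma$ or $z'<\gamma$. The probability in (2), averaged over $\gamma$, is thus at most $L_S(\alpha)+L_S(\alpha')$. Moreover,
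$$\mathbb E|\Omega|=\ln B\ln B'+\ln(BB')+2,\qquad\mathbb E\rho\le\ln(BB')+2.$$
This proves (3).

Next apply Lemma 1 to $\ell$, with radius $2^k$ and confidence parameter $\delta2^{-k}$, for every $k\ge1$. These bounds hold together with probability at least $1-\delta$. Given $B\ge1$, choose $k$ with $2^{k-1}\le B\le2^k$. Then
$$L_S(\alpha)-\hat L_S(\alpha)\le4B\sqrt{\frac{2\ln(2d_u)}{d_l}}+\sqrt{\frac{k\ln2}{2d_l}}+\sqrt{\frac{\ln(1/\delta)}{2d_l}}.$$
As $k\le2^{k-1}\le B^2$, the middle term is at most $B\sqrt{2\ln(2d_u)/d_l}$. Substituting in (3) gives the first entry of the minimum in (4). The second follows from Theorem 1 and $\mathrm{err}_S(h_\alpha)\le L_S(\alpha)$. ∎

### C. Proof of Theorem 4

Define
$$J(z,z')=\min\big\{1,\ [\ln(\mu^2\bar z'/\bar z)]_+\big\}.$$
This function takes values in $[0,1]$, is $1$-Lipschitz in $z$, and satisfies $J\le\mu^2\bar z'/\bar z$.

Let $\alpha$ be any vector with $\|\alpha\|_1\le B$. Take $\gamma,\xi$ as in Appendix B, and put $M=\ln(e/\mu^2)$. Suppose that $z\ge\gamma$, $z'\ge\gamma$ and $J(z,z')<1$. Then
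$$z'\le\bar z'\le e^M\bar z\le e^Mz/\gamma.$$
So $(\ln z,\ln z')$ belongs to
$$\Omega=\{(s,t):s\le\ln B,\ -\xi\le t\le s+M+\xi\}.$$
Consequently,
$$\Pr_\gamma\big((z,z')\notin e^\Omega\big)\le\ell(z)+\ell(z')+J(z,z').$$
The set $\Omega$ is a right isosceles triangle with legs of length $\Lambda+2\xi$. Thus $\mathbb E|\Omega|=\frac12(\Lambda^2+4\Lambda+8)$ and $\mathbb E\rho=\sqrt2(\Lambda+2)$. Averaging (2) over $\gamma$ and using $\Lambda\ge1$, we obtain
$$\mathrm{err}_T(h_\alpha)\le\mathbb E_{P_S}[\ell(z)+J(z,z')]+\Big(\frac{\Lambda^2}{\pi^2}+C\Lambda\Big)d_{\mathcal H}+\nu(\alpha').$$
Since $\alpha'$ is fixed, Lemma 1 applies to $\ell+J$ with $b=2$. With probability at least $1-\delta$, every $\alpha$ with $\|\alpha\|_1\le B$ therefore satisfies
$$\mathrm{err}_T(h_\alpha)\le\hat L_S(\alpha)+\hat{\mathbb E}J(z,z')+2r(B,\delta)+\Big(\frac{\Lambda^2}{\pi^2}+C\Lambda\Big)d_{\mathcal H}+\nu(\alpha').\tag{11}$$
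If $\alpha$ solves (5), Lemma 2 gives $\hat{\mathbb E}J\le\mu(1+2F(\alpha'))$. ∎

### D. Proof of Lemma 3

Consider a half-plane $\{ax_1+bx_2>c\}$. If $ab=0$, it has the same probability under $D_+$ and $D_-$, because their coordinate marginals coincide.

Now suppose $ab\ne0$. Both measures are symmetric under $x\mapsto-x$ and give no mass to lines. So both probabilities equal $\frac12$ when $c=0$, and taking complements reduces $c<0$ to $c>0$. After rescaling, we may assume $c=1$. By symmetry,
$$(D_+-D_-)(ax_1+bx_2>1)=\tfrac12\,\mathbb E\,T(aU,bV).$$
Here $|T(aU,bV)|$ is the indicator that $(\ln U,\ln V)$ lies in a translate of $A$. This vector has density at most $1/(\Lambda_1\Lambda_2)$. By Lemma 4, the difference is at most $\pi^2/(4\Lambda_1\Lambda_2)$ in absolute value. Multiplying by $2\varepsilon$ gives the claim. ∎

### E. Proof of Theorem 6

*Lower bound.* In the toy problem, take
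$$\Lambda_1=\Lambda_2=\ln B,\qquad\varepsilon=\min\{1,\,2\Delta\ln^2B/\pi^2\}.$$
Let $D_S=D_+$, labeled by the common sign of the coordinates, and let $D_T=(1-\varepsilon)D_++\varepsilon D_-$. Label the target either by $\operatorname{sign}x_1$ or by $\operatorname{sign}x_2$. By Lemma 3, both problems belong to $\mathcal P(B,\Delta)$, with reference vectors $(B,0)$ and $(0,B)$, padded with zeros if $d_u>2$.

The learner's input has the same law in the two problems. Their labels are opposite on the support of $D_-$, so the two target errors of any classifier sum to at least $\varepsilon$. One of the two expected errors is therefore at least $\varepsilon/2$.

*Upper bound.* A constant classifier with a uniformly random sign has expected error $\frac12$. We analyze two other learners. Let $\alpha'$ be the separating vector of the problem, so that $\nu(\alpha')=0$.

The first learner solves (5) with $\lambda=\beta=0$ and $\mu=\Delta$. Almost surely $F(\alpha')=0$, so Lemma 2 gives $\hat L_S(\alpha)\le F(\alpha)\le\Delta\ln B$. By Theorem 4, with probability at least $1-\delta$,
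$$\mathrm{err}_T(h_\alpha)\le\Big(\frac{\Lambda^2}{\pi^2}+C\Lambda\Big)\Delta+2r(B,\delta),\tag{12}$$
where $\Lambda=\ln(eB/\Delta^2)$.

The second learner, in the spirit of Bayes point machines [20], outputs the centroid $\alpha$ of
$$\mathcal V=\{w:\|w\|_1\le B,\ y_ig_w(x_i)\ge1\text{ for all }i\},$$
taken within its affine hull. This compact convex set almost surely contains $\alpha'$. The Minkowski–Radon inequality [21] states that a nonnegative affine function on a $k$-dimensional compact convex set is at most $k+1$ times its value at the centroid. Hence $z\ge1$ and $1\le z'\le(d_u+1)z$ at every sample point.

With $\mu=(d_u+1)^{-1/2}$, we get $\hat L_S(\alpha)=\hat{\mathbb E}J=0$. Inequality (11) then gives (12) with $\Lambda=\ln(eB(d_u+1))$.

Choose the learner with the smaller $\Lambda$. It does not depend on $\delta$, so integrating the tail bound (12) gives the stated bound in expectation. Under the asymptotic assumptions, $\Lambda_*=(1+o(1))\ln B$ and the sampling term is at most $C\Delta$. This proves the last assertion. ∎

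### F. Proof of Proposition 2

Take $\Lambda_1=\ln(B/2)$ and $\Lambda_2=\ln B$, and let $D_0$ be uniform on the two points $\pm(2/B,1/B)$. Set
$$D_S=\tfrac12D_0+\tfrac12D_+,\qquad D_T=\tfrac12D_0+(\tfrac12-\varepsilon)D_++\varepsilon D_-.$$
Label both domains by $\operatorname{sign}x_2$. The vector $(0,B)$ has margin at least $1$ on both, and Lemma 3 gives $d_{\mathcal H}\le\Delta$.

By Hoeffding's inequality, with probability at least $1-e^{-d_l/8}$, a fraction $\hat p\ge\frac14$ of $LS$ comes from $D_0$. We work on this event.

The regularizers in (1) sum to $\lambda_1|\alpha_1|+\lambda_2|\alpha_2|$, where
$$\lambda\le\lambda_j\le\lambda+2\beta|C_{ST}|<2\lambda.$$
In particular, $\lambda_2>\lambda_1/2$ and $c:=\lambda_1B/2<\frac14\le\hat p$. With $m=(2\alpha_1+\alpha_2)/B$, we obtain
$$F(\alpha)\ge\hat p\,[1-m]_++c|m|\ge c.$$
The first inequality is strict unless $\alpha_2=0$, and the second is strict unless $m=1$.

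The vector $(B/2,0)$ has zero source hinge loss and objective value $c$. It is therefore the unique minimizer. Its classifier $\operatorname{sign}x_1$ errs exactly on the component $D_-$ of the target, which has mass $\varepsilon$. ∎
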